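\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\best}{top}
\newcommand{\boldp}{\mathbf{p}}
\newcommand{\tO}{\widetilde{O}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{The Price of Silence: Tight Bounds for\\ Collision-Free Bandits with Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of $m$ players who share $K$ stochastic arms for $T$ rounds, cannot communicate, and must with high probability never pull the same arm at the same time. Bubeck, Budzinski and Sellke achieved regret $O(mK^{11/2}\sqrt{T\log T})$ in this model. A central controller achieves $\Theta(\sqrt{mKT})$, and the right dependence on $K$ and $m$ without communication was unknown.

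We prove that the optimal regret is $\widetilde\Theta(\sqrt{mKT})$ whenever $K\geq m^8$. For all $K>m$ we obtain $\tO(m\sqrt{KT}+m^3\sqrt T)$. We also prove a lower bound of $\Omega(\sqrt{\min\{m,K-m\}KT})$, which for $m=K-1$ exceeds the centralized regret by a factor of $\widetilde\Omega(\sqrt K)$. Our strategies build on a technique from list replicable bias estimation: shift the unknown means by shared randomness, and refine the estimates only until the resulting discrete answer is certain.
\end{abstract}

\section{Introduction}
In a multi-player bandit, $m$ players draw rewards from the same $K$ arms. Players who pull the same arm in the same round \emph{collide} and earn nothing, like radios transmitting on one channel. A controller who directs all the players and sees all their rewards has minimax regret $\Theta(\sqrt{mKT})$ when $K$ is large compared with $m$ \cite{ABL14,LKLS18}. Many decentralized algorithms imitate the controller by colliding on purpose to send messages.

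Bubeck and Budzinski \cite{BB20} asked what can be done with no messages and no collisions, and obtained regret $O(\sqrt{T\log T})$ for two players and three arms. Bubeck, Budzinski and Sellke \cite{BBS21} extended this to all $m$ and $K$ with regret $O(mK^{11/2}\sqrt{T\log T})$, which is the best bound known to us. It is nearly optimal in $T$, but it is a factor $\sqrt m\,K^5$ above the centralized rate, and it beats the trivial bound $mT$ only once $T$ exceeds $K^{11}$. This leaves the following problem.
\begin{center}
\textit{How does the optimal regret without communication or collisions\\ depend on the number of arms and the number of players?}
\end{center}

There are two reasons to expect a polynomial loss. First, the players cannot pool their data, and if each of them explores all the arms then the total cost is about $m\sqrt{KT}$. Second, the players are independent runs of a learning algorithm whose outputs have to fit together. This is a form of replicability, and Chen, Bastan, Pavan and Vinodchandran \cite{CBPV26} recently showed that list replicable estimation of $d$ coins costs a factor $\widetilde\Theta(d)$ more than ordinary estimation.

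We use the algorithmic idea of \cite{CBPV26} to show that, with many arms, neither loss occurs. \emph{For $K\geq m^8$ the optimal regret is $\widetilde\Theta(\sqrt{mKT})$, the same as for a central controller.} Some condition on $K$ is needed for silence to be free: with a single spare arm, we show that it costs a factor $\widetilde\Omega(\sqrt K)$. For $m<K<m^8$ we improve the known polynomial dependence, but a gap polynomial in $m$ remains.

\section{Related Works}

\paragraph{Bandits without collisions.}
The closest works are \cite{BB20,BBS21,LS22}. The strategy of \cite{BBS21} maps a player's estimates to a vertex of a tree. Different players land on adjacent vertices, and adjacent vertices prescribe compatible arms. We keep this principle, with a path in place of the tree. In \cite{BB20} a lower bound of $\Omega(\sqrt{T\log T})$ is proved for a full-information variant. Liu and Sellke \cite{LS22} characterize the achievable gap-dependent guarantees, up to factors polynomial in $K$ and $\log T$. Our subject is the polynomial factor.

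\paragraph{Bandits with collisions.}
If collisions are tolerated, a player can learn about the others through them, and logarithmic gap-dependent regret becomes possible \cite{BP19,LM22,HCT22}. These algorithms are not admissible in our model. See \cite{BP24} for a survey.

\paragraph{Replicability.}
Replicability with shared randomness was introduced in \cite{ILPS22}, and list replicability in \cite{DPVV23,CMY23}. The algorithm of \cite{CBPV26} shifts the biases at random and doubles the precision of a coin until its confidence interval avoids every rounding boundary. The cost of a coin is heavy-tailed, but its truncated mean is small. Sequential tests against a random threshold also appear in \cite{HIKLY24}. We use this idea twice: to agree on which arms to occupy, and to let a player claim an arm that most other players have never examined.

\paragraph{Other tools.}
Independent exponential shifts and their spacing properties are familiar from \cite{KV05,MPX13}. Successive elimination is due to \cite{EMM06}. Passing a square-root surplus up a binary tree is the idea behind dyadic matching \cite{AKT84}.

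\section{Preliminaries}
\subsection{Notation}
Throughout, $2\leq m<K$ and $[K]=\{1,\ldots,K\}$. The entries of a vector $x$ in decreasing order are $x_{(1)}\geq x_{(2)}\geq\cdots$. For a set $U$ of arms, $\best_n(U)$ is the sum of the $n$ largest means in $U$. Implied constants are absolute, and a tilde hides powers of $\log(KT)$.

\subsection{Multi-Player Bandits}
An instance is a vector of means $\boldp\in[0,1]^K$. The players know $K,m,T$ and their own indices, and they share a random string. In each round, every player chooses an arm as a function of this string and its own past observations. A player who is alone on arm $i$ earns and observes an independent Bernoulli reward of mean $p_i$. Colliding players earn nothing, and what they observe may be arbitrary. The \emph{regret} is $T\best_m([K])$ minus the expected total reward.

\subsection{Collision-Free Strategies}
\begin{definition}
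A strategy is \emph{collision-free} if, on every instance, the probability that any collision occurs is at most $1/T$. We write $R^*(K,m,T)$ for the infimum of the worst-case regret over such strategies.
\end{definition}

\begin{theorem}[\cite{BBS21}]
$R^*(K,m,T)=O(mK^{11/2}\sqrt{T\log T})$.
\end{theorem}

In all proofs we let every pull, colliding or not, \emph{observe} a fresh sample of its arm. This changes nothing before the first collision. Hence it preserves the collision probability, and it changes the regret of a collision-free strategy by at most $m$. Under this convention the players are independent once the shared string is fixed.

\section{Contributions}
Our main result matches the centralized rate when arms are plentiful.

\begin{theorem}\label{thm:many}
If $K\geq m^8$, then $R^*(K,m,T)=\tO(\sqrt{mKT})$.
\end{theorem}

A simpler version of the strategy works for any number of arms. Both upper bounds are proved in Section~\ref{sec:upper}.

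\begin{theorem}\label{thm:all}
For all $K>m$, $R^*(K,m,T)=\tO(m\sqrt{KT}+m^3\sqrt T)$.
\end{theorem}

Together they give $R^*=\tO(\sqrt{mKT}+m^5\sqrt T)$ for all parameters. We have not optimized the logarithms, and for constant $K$ the bound of \cite{BBS21} has fewer of them. The lower bound is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that $R^*(K,m,T)=\Omega(\sqrt{\min\{m,K-m\}\,KT})$ whenever $T\geq CK$.
\end{theorem}

For $K$ large compared with $m$ this is the known centralized bound. The new case is $K-m=o(K)$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
\toprule
Reference & Range & Lower bound & Upper bound\\
\midrule
\cite{BBS21} & $K>m$ & --- & $O(mK^{11/2}\sqrt{T\log T})$\\
This work & $K>m$ & $\Omega(\sqrt{\min\{m,K-m\}KT})$ & $\tO(m\sqrt{KT}+m^3\sqrt T)$\\
This work & $K\geq m^8$ & $\Omega(\sqrt{mKT})$ & $\tO(\sqrt{mKT})$\\
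\bottomrule
\end{tabular}
\caption{Regret of collision-free strategies for $T\geq CK$.}
\end{table}

\section{Lower Bound}\label{sec:lower}
\subsection{Proof Overview}
Suppose that there are few spare arms. When all means are equal, some arm $a$ has no regular user in a given round. Now make a random set $X$ of $K-m$ arms slightly worse. If $a\notin X$, some player should move to $a$, and we color $X$ by that player. A player samples too little to notice a typical change of this kind. So two random sets $X,X'$ usually get different colors, and neither of the two players notices the other's set. When both sets are made worse, these players collide on $a$.

\subsection{Change of Measure}
\begin{lemma}\label{lem:change}
Let two instances differ only on a set $J$ of arms, whose means are $\frac12$ in the first and $\frac12\pm\Delta$ in the second, where $\Delta\leq\frac14$. Suppose that an adaptive procedure makes boundedly many pulls, of which $N$ lie in $J$ in expectation under the first instance. Then the expectation of any $[0,1]$-valued function of its transcript differs between the instances by at most $\sqrt{2\Delta^2N}$.
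\end{lemma}
\begin{proof}
Each pull in $J$ contributes $-\frac12\ln(1-4\Delta^2)\leq4\Delta^2$ to the relative entropy. Apply the chain rule and Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:one}
If finitely many independent events each have probability below $0.7$, then exactly one of them occurs with probability at most $\frac34$.
\end{lemma}
\begin{proof}
This is clear if the probabilities sum to at most $0.7$. Otherwise some subfamily has sum in $[0.35,0.7]$. The number $Z$ of events occurring in it satisfies $\Pr(Z=0)\leq e^{-0.35}<\frac34$ and $\Pr(Z\geq1)\leq0.7$. Now condition on the other events.
\end{proof}

\subsection{Lower Bound for Few Arms}
Assume $K<16m$. Put $v=K-m$ and $\Delta=2^{-10}\sqrt{K/(vT)}$. For $X\subseteq[K]$, let $\boldp^X$ have mean $\frac12-\Delta$ on $X$ and $\frac12$ elsewhere. Let $X,X'$ be independent uniform $v$-subsets of $[K]$.

Fix the shared string and a round $t$. Let $q_j^X(a)$ be the probability that player $j$ pulls $a$ in round $t$ under $\boldp^X$. Each player has at most one arm with $q_j^\varnothing(a)>\frac12$. Hence at least $v$ arms satisfy $q_j^\varnothing(a)\leq\frac12$ for every $j$.

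\begin{lemma}\label{lem:dichotomy}
For each such arm $a$, in round $t$,
\[
\Pr(a\notin X\text{ and $a$ is not pulled by exactly one player under }\boldp^X)
+\Pr(\text{collision on $a$ under }\boldp^{X\cup X'})\geq2^{-13}.
\]
\end{lemma}
\begin{proof}
Let $\chi(X)$ be the first player with $q_j^X(a)\geq0.7$, if there is one. Suppose that $\chi(X)$ exists with probability at most $\frac1{32}$. Since $\Pr(a\notin X)=m/K>\frac1{16}$, Lemma~\ref{lem:one} shows that the first term is at least $\frac1{32}\cdot\frac14$.

Otherwise $j=\chi(X)$ and $j'=\chi(X')$ both exist with probability at least $2^{-10}$. Consider the differences
\[
|q_j^{X'}(a)-q_j^\varnothing(a)|,\qquad |q_j^{X\cup X'}(a)-q_j^X(a)|,\qquad |q_{j'}^{X\cup X'}(a)-q_{j'}^{X'}(a)|.
\]
Given $X$, player $j$ makes $Tv/K$ pulls in $X'$ on average, under either $\boldp^\varnothing$ or $\boldp^X$. By Lemma~\ref{lem:change} and Markov's inequality, each of the first two differences reaches $0.2$ with probability at most $50\Delta^2Tv/K=50\cdot2^{-20}$. The third is symmetric.

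So with probability at least $2^{-11}$, both players exist and all three differences are below $0.2$. Then $q_j^{X'}(a)<0.7$, which gives $j\neq j'$. Under $\boldp^{X\cup X'}$ these two players pull $a$ independently, each with probability at least $\frac12$.
\end{proof}

Under $\boldp^X$, every arm outside $X$ that is not pulled by exactly one player adds at least $\Delta$ to the regret. Under $\boldp^{X\cup X'}$, every arm with a collision adds at least $\frac12-\Delta\geq\Delta$. Sum Lemma~\ref{lem:dichotomy} over arms and rounds, and average over the shared string. Some instance then has regret at least $2^{-14}\Delta vT=\Omega(\sqrt{vKT})$.

For comparison, let $m=K-1$. A controller can maintain the set of arms whose confidence intervals still allow them to be the worst. It leaves out one of these in each round, and never the same one twice in a row while two remain. The arm left out in round $t$ is within $O(\sqrt{\log(KT)/t})$ of the worst, so the controller has regret $O(\sqrt{T\log(KT)})$. Silent players have regret $\Omega(\sqrt{KT})$.

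\subsection{Lower Bound for Many Arms}
For $K\geq16m$ we include the standard argument; compare \cite{LKLS18}. Form $m$ disjoint blocks of $\kappa=\lfloor K/m\rfloor$ arms. One uniformly random arm in each block has mean $\frac12+\Delta$, where $\Delta^2=\kappa/(128T)$. All other arms have mean $\frac12$.

Let $G_b\leq T$ count the rounds in which one of the first $4T$ pulls in block $b$ hits its good arm. Stop the transcript at the last of these pulls, and compare with the instance in which block $b$ has no good arm. Lemma~\ref{lem:change} and concavity give
\[\EE G_b\leq 4T/\kappa+T\sqrt{8\Delta^2T/\kappa}\leq T/2.\]
At most $m/4$ blocks receive more than $4T$ pulls. So the expected number of collision-free pulls of good arms is at most $\frac34mT$, and the regret is at least $\Delta mT/4=\Omega(\sqrt{mKT})$.

In both ranges of $K$, the additive $m$ from our feedback convention is negligible for $T\geq CK$. This proves Theorem~\ref{thm:lower}.

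\section{Upper Bound}\label{sec:upper}
\subsection{Proof Overview}
We first define a \emph{canonical plan} from the true means and the shared string. At each scale $\Delta$, the plan shifts the means by at most $\Delta$ and seats the players on the arms with the highest shifted means. The players try to discover the plan one scale at a time.

To learn the next seating, a player needs precision comparable to a random margin $\gamma$. Ignoring factors of $m$ and logarithms, $\Pr(\gamma\leq\alpha)$ is at most $\alpha/\Delta$, and each round of waiting costs $\Delta$. A precision $\alpha$ fixed in advance would cost $\Delta/\alpha^2+T\alpha$, which is of order at least $T^{2/3}$ at coarse scales. As in \cite{CBPV26}, we instead double the precision until the answer is certain. The cost becomes $\Delta\EE\min\{T,\gamma^{-2}\}$, which is about $\sqrt T$ at every scale. We give each arm its own shift, so that the number of arms needing high precision is polynomial in $m$ and $\log(KT)$.

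The players do not become certain at the same moment. However, if one is certain now, then all are certain after one more doubling. Their states therefore always lie in a list of size two, and we arrange that the two states never conflict.

This gives Theorem~\ref{thm:all}. For Theorem~\ref{thm:many} the players must also divide the exploration. At a suitable scale, either few arms are still in contention, or there are enough of them to give each player a cheap private fallback. In the second case the players search nested random blocks of arms, and only about $\sqrt m$ of them examine all the arms.

\subsection{Shifts and Margins}
For a large constant $c_0$, define
\[
\Lambda=\lceil c_0\ln(KT)\rceil,\qquad \eta=\sqrt{\frac K{mT}},\qquad \Delta_\ell=2^{-11\ell},\qquad w_\ell=\frac{\Delta_\ell}\Lambda,\qquad M=2m^2.
\]
Note that $m\eta T=K/\eta=\sqrt{mKT}$. If $\eta\geq1$, staying on distinct arms proves both upper bounds, so assume $\eta<1$. Let $L=O(\Lambda)$ be the first index with $\Delta_L\leq\eta$. All variables denoted $\xi$ are independent exponentials of mean one, taken from the shared string.

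\begin{lemma}\label{lem:spacing}
Let $\sigma_i=x_i+w\xi_i$ for at least $r$ fixed reals $x_i$.
\begin{enumerate}
\item For $c\geq0$ and $\alpha>0$, $\ \Pr(\exists k<r:|\sigma_{(k)}-\sigma_{(r)}-c|\leq\alpha)\leq2r\alpha/w$.
\item With probability at least $1-e^{-\Lambda/4}$, at most $6(r+\Lambda)$ indices satisfy $\sigma_i\geq\sigma_{(r)}-w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the set $I$ of the top $r-1$ indices and on all values outside $I$. This fixes $y=\sigma_{(r)}$. By memorylessness, the values in $I$ are independent and distributed as $\max\{x_i,y\}+w\xi$. Each has density at most $1/w$, which gives item 1.

For item 2, let $N=6(r+\Lambda)$ and assume that there are more than $N$ indices. Condition in the same way on the top $N$. Each of them exceeds $\sigma_{(N+1)}+w$ independently with probability at least $1/e>1/3$. By the Chernoff bound, at least $r$ do so except with probability $e^{-\Lambda/4}$.
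\end{proof}

The next lemma is the truncated-mean calculation behind \cite{CBPV26}, in the form that we need.

\begin{lemma}\label{lem:truncated}
If $\Pr(\gamma\leq\alpha)\leq\beta\alpha$ for all $\alpha>0$, then $\EE\min\{T,a/\gamma^2\}\leq2\beta\sqrt{aT}$ for all $a>0$.
\end{lemma}
\begin{proof}
The expectation is $\int_0^T\Pr(\gamma<\sqrt{a/x})\,dx\leq\int_0^T\beta\sqrt{a/x}\,dx$.
\end{proof}

We call a run \emph{good} if the following conditions hold.
\begin{itemize}
\item Every $\xi$ is at most $\Lambda$.
\item Item 2 of Lemma~\ref{lem:spacing} holds at every level of the plan below, for the rank $r$ defined there.
\item Every estimate of prescribed precision $\delta$, made from at least $\Lambda/\delta^2$ fresh pulls, has error at most $\delta$.
\item The counting conditions (C1) and (C2) of Section~\ref{sec:search} hold.
\end{itemize}
These are polynomially many events in $KT$, and each fails with probability at most $2e^{-\Lambda/4}$ given what precedes it. So a run is good with probability at least $1-1/T$, and the other runs add at most $m$ to the regret. On those runs, a player who meets an impossible instruction acts arbitrarily.

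All deterministic claims below concern good runs. We bound the regret of a good run by nonnegative random variables, and take their expectations without conditioning on goodness.

\subsection{The Canonical Plan}
After level $\ell$, the plan assigns distinct arms, called \emph{seats}, to the players. Some players have \emph{retired} and keep their seats forever. The other $n_\ell$ players are \emph{active}. There is also a set $U_\ell$ of arms in contention, which contains the active seats and no retired seat. Put $\mu_\ell=\max_{i\in U_\ell}p_i$. Initially player $j$ has seat $j$, everyone is active, and $U_0=[K]$.

\paragraph{An ordinary level.} Write $U=U_{\ell-1}$ and $n=n_{\ell-1}$. Give arm $i\in U$ the \emph{score} $\sigma_i=p_i+w_\ell\xi_{\ell,i}$, so that $p_i\leq\sigma_i\leq p_i+\Delta_\ell$. Let $S$ consist of the $n$ arms with the highest scores, and put
\[A=\{i\in S:\sigma_i>\sigma_{(n+1)}+\Delta_\ell\},\qquad U_\ell=U\setminus A.\]
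Active players whose seats lie in $S$ keep them. The other active players take the remaining arms of $S$ in order of index. The players now seated on $A$ retire. Define the \emph{rank} $r=n+1$ and the \emph{margin}
\[\gamma_\ell=\min\bigl\{|\sigma_{(k)}-\sigma_{(n+1)}-c|:k\leq n,\ c\in\{0,\Delta_\ell\}\bigr\}.\]

\paragraph{The special level.} For Theorem~\ref{thm:all}, all levels are ordinary. For Theorem~\ref{thm:many}, assume for now that $m\eta<1$. The first level $\ell^*$ with $\Delta_{\ell^*}\leq m\eta$ is then special. We have $1\leq\ell^*\leq L$ and $\Delta_{\ell^*}=\Theta(m\eta)$.

At level $\ell=\ell^*$, let $i_0$ be the seat of the first active player. Add $M+1$ \emph{virtual} arms of mean $p_{i_0}-4\Delta_{\ell-1}$, each with its own shift. They are never pulled, and their means are estimated by pulling $i_0$. Define $S$ and $A$ as above, and let $Q$ consist of the $M$ arms with the highest scores. There are two cases.
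\begin{itemize}
\item \emph{Sparse:} $Q$ contains a virtual arm. Proceed as at an ordinary level, but put $U_\ell=(Q\cap U)\setminus A$.
\item \emph{Dense:} $Q$ contains no virtual arm. Replace $S$ by the union of $A$ and a shared uniformly random $(n-|A|)$-subset of $Q\setminus A$. Then reseat, retire and define $U_\ell$ as at an ordinary level.
\end{itemize}
At this level $r=M+1$, and the minimum defining $\gamma_\ell$ also includes $\sigma_{(M)}-\sigma_{(M+1)}$.

The plan ends after level $L$, after a dense level, or when everyone has retired.

\begin{lemma}\label{lem:plan}
The following hold at every level $\ell$.
\begin{enumerate}
\item No player's new seat is another player's previous seat.
\item The top $n+1$ arms by score are real. The top $r$ arms have mean at least $\mu_{\ell-1}-7\Delta_{\ell-1}$.
\item $\best_m([K])$ equals $\best_{n_\ell}(U_\ell)$ plus the sum of the means of the retired seats.
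\item If $n_\ell\geq1$ and the level is not dense, then the active seats and at least one other arm of $U_\ell$ have mean at least $\mu_\ell-2\Delta_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is immediate from the reseating rule. Items 3 and 4 hold at level $0$, and we proceed by induction. Write $y=\sigma_{(n+1)}$.

By item 4 at the previous level, $n+1$ arms of $U$ have mean at least $\mu_{\ell-1}-2\Delta_{\ell-1}$. Hence $y$ is at least this value. Virtual scores lie between $\mu_{\ell-1}-6\Delta_{\ell-1}$ and $\mu_{\ell-1}-3\Delta_{\ell-1}$, and there are $M+1$ of them. This gives item 2.

An arm of $A$ has mean above $y$, while every arm outside the top $n$ scores has mean at most $y$. So every best $n$-subset of $U$ contains $A$. An arm discarded in the sparse case has mean below a virtual score, so it belongs to no best $n$-subset. This gives item 3.

Finally, $\mu_\ell\leq y+\Delta_\ell$, and the top $n+1$ arms by score have mean at least $y-\Delta_\ell$. Those outside $A$ lie in $U_\ell$, which gives item 4.
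\end{proof}

\subsection{Following the Plan}
Time is divided into epochs $e=1,2,\ldots$ of length $4^e$. Suppose that a player knows the plan through level $\ell-1$, with $U=U_{\ell-1}$ and $n=n_{\ell-1}$. It also holds a private \emph{spare} arm, which is nobody's seat. The initial spare is arm $m+1$.

The plan determines a schedule on the common clock. Odd rounds cycle through the ordered pairs of distinct active players, called the \emph{visitor} and the \emph{host}. For even rounds, the arms of $U$ that are not seats are split by index into $n$ groups of size at most $\lceil|U|/n\rceil$. These groups rotate among the active players. An active player goes through five steps.

\begin{table}[H]
\centering
\begin{tabular}{cl}
\toprule
Step & Arms that the player may pull\\
\midrule
1 & Its seat.\\
2 & Its spare when it is the host, and otherwise its seat.\\
3 & As in step 2, and also the host's seat as visitor, or an arm of its group in even rounds.\\
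4 & As in step 2.\\
5 & Its seat.\\
\bottomrule
\end{tabular}
\caption{The steps of level $\ell-1$. Step 5 is followed by step 1 of level $\ell$.}
\end{table}

Every step lasts one epoch, except that step 3 is repeated until the player passes the test for level $\ell$. A player remains in step 1 once it retires or the plan ends. The one exception is a dense level, where active players spend one epoch in step 1 and then start the search of Section~\ref{sec:search}.

In step 3, a player can pull every arm of a set $C\subseteq U$ within
\begin{equation}\label{eq:sweep}
2n^2+2n\bigl(\min\{\lceil|U|/n\rceil,|C|\}+1\bigr)\leq6m^2+2\min\{|U|,m|C|\}
\end{equation}
rounds. Whenever it has nothing to sample, it acts as in step 2. For constants $c_1,c_2$, put
\[
h_\ell=m(m+r),\qquad \varepsilon_e=\frac{c_1\Lambda\sqrt{h_\ell}}{2^e},\qquad D_\ell=\frac{c_2\Lambda^2(|U|+h_\ell)}{w_\ell^2}.
\]

\paragraph{The test for level $\ell$ in epoch $e$.} If $4^e<D_\ell$, the test fails without sampling. Otherwise the player does the following with fresh samples.
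\begin{enumerate}
\item \emph{Screen.} Start with all of $U$. For $\delta=\frac12,\frac14,\ldots$, ending with the first $\delta\leq w_\ell/2$, pull each surviving arm $\Lambda/\delta^2$ times. Drop the arms whose estimates are more than $2\delta+7\Delta_{\ell-1}$ below the largest estimate.
\item \emph{Shortlist.} Among the survivors and any virtual arms, keep the $6(r+\Lambda)$ with the highest estimated scores, or all of them if there are fewer.
\item \emph{Refine.} Pull each shortlisted real arm $\lceil\Lambda/\varepsilon_e^2\rceil$ times, and do the same for $i_0$ at the special level. Compute the margin $\hat\gamma$ from the new estimated scores on the shortlist.
\item \emph{Decide.} Pass if $\hat\gamma\geq6\varepsilon_e$. In that case compute level $\ell$ from these estimated scores, and take the arm of estimated rank $n+1$ as the spare for level $\ell$.
\end{enumerate}
By \eqref{eq:sweep}, screening takes $O(\Lambda(m^2+|U|)/w_\ell^2)$ rounds, and one pass over the shortlist takes $O(\Lambda h_\ell)$ rounds. We choose $c_1$ and then $c_2$ large enough that $\varepsilon_e\leq w_\ell/2$ and that screening and refining each fit in half the epoch.

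\begin{lemma}\label{lem:test}
Suppose that the player knows the plan through level $\ell-1$ and that $4^e\geq D_\ell$.
\begin{enumerate}
\item If $\gamma_\ell\geq8\varepsilon_e$, the player passes.
\item If it passes, then $\gamma_\ell\geq8\varepsilon_{e+1}$ and it computes level $\ell$ correctly. Unless the plan ends, its new spare is a real arm, is nobody's seat, and has mean at least $\mu_\ell-3\Delta_\ell$.
\item A screening pull at precision $\delta$ has mean at least $\mu_{\ell-1}-7\Delta_{\ell-1}-8\delta$. A refining pull has mean at least $\mu_{\ell-1}-8\Delta_{\ell-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Screening keeps every arm of mean at least $\mu_{\ell-1}-7\Delta_{\ell-1}$. An arm that survives precision $\delta$ has mean at least $\mu_{\ell-1}-7\Delta_{\ell-1}-4\delta$. This gives item 3. By Lemma~\ref{lem:plan}, it also shows that the top $r$ arms survive.

An arm whose estimated score is at least that of one of the top $r$ has true score at least $\sigma_{(r)}-w_\ell$. There are at most $6(r+\Lambda)$ such arms, so the top $r$ are shortlisted. After refining, the first $r$ order statistics are therefore known to within $\varepsilon_e$, and $|\hat\gamma-\gamma_\ell|\leq2\varepsilon_e$. This gives item 1.

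If the player passes, then $\gamma_\ell\geq4\varepsilon_e=8\varepsilon_{e+1}$. Every comparison that determines $S$, $A$ or $Q$ has slack at least $\gamma_\ell$ and error at most $2\varepsilon_e$, so these sets are correct. The spare lies outside the top $n$ and has score at least $\sigma_{(n+1)}-w_\ell$, which exceeds every virtual score. Its mean is at least $\sigma_{(n+1)}-2\Delta_\ell\geq\mu_\ell-3\Delta_\ell$.
\end{proof}

For the next two lemmas, imagine that the game continues after round $T$ with exact estimates.

\begin{lemma}\label{lem:safe}
Any two players who go through a given step enter it at most one epoch apart. No collision occurs between players who have not started the search.
\end{lemma}
\begin{proof}
We use induction on the steps. Only the exit from step 3 needs an argument. Suppose that the first player to pass does so in epoch $e$. By induction, all active players have entered step 3 by epoch $e+1$. By Lemma~\ref{lem:test}, those still there pass in that epoch, and all of them compute the same level.

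Thus any two players who are not yet sitting on retired seats are in equal or consecutive steps. Consider the steps of one level. In an odd round only the host uses a spare. The visitor uses the host's seat only from step 3, and then the host is in step 2, 3 or 4 and has vacated it. In an even round the groups are disjoint and contain no seats.

Step 5 is compatible with step 1 of the next level by item 1 of Lemma~\ref{lem:plan}. From that step on, nobody else pulls the seat of a player who has retired.
\end{proof}

Let $E_\ell$ be the first epoch by which every player has reached step 1 of level $\ell$ or has retired at an earlier level. Let $f$ be the final level of the plan. Put
\[t_\ell=\min\{T,4^{E_\ell}\},\qquad x_\ell=\min\{T,D_\ell\}+\min\{T,\Lambda^2h_\ell/\gamma_\ell^2\}.\]

\begin{lemma}\label{lem:regret}
The regret before epoch $E_f$, and also the quantity $m\Delta_ft_f$, are at most $\tO\bigl(m+\sum_{\ell=1}^fm\Delta_\ell x_\ell\bigr)$. Given the earlier levels, and writing $u=|U_{\ell-1}|+h_\ell$,
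\begin{equation}\label{eq:level}
\EE[m\Delta_\ell x_\ell]=\tO\left(m\min\left\{\frac u{\Delta_\ell},\sqrt{uT}\right\}+mr\sqrt{h_\ell T}\right).
\end{equation}
\end{lemma}
\begin{proof}
Let $e_\ell$ be the first epoch with $4^e\geq D_\ell$ and $\gamma_\ell\geq8\varepsilon_e$. Then $\min\{T,4^{e_\ell}\}=O(x_\ell)$. By Lemma~\ref{lem:test}, $E_\ell\leq\max\{E_{\ell-1}+2,e_\ell\}+3$. Hence $t_\ell\leq2^{10}t_{\ell-1}+O(x_\ell)$, and so
\[\Delta_\ell t_\ell\leq\tfrac12\Delta_{\ell-1}t_{\ell-1}+O(\Delta_\ell x_\ell).\]
Since $t_0\leq4$, we obtain $\sum_\ell\Delta_\ell t_\ell=O(1+\sum_\ell\Delta_\ell x_\ell)$.

The epochs from $E_{\ell-1}$ to $E_\ell-1$ contain at most $t_\ell$ rounds of the game. By item 3 of Lemma~\ref{lem:plan}, it suffices to charge each player who is active after level $\ell-1$ for its shortfall from $\mu_{\ell-1}$. Such a player pulls its old or new seat, its spare, or an arm chosen by the test. By Lemmas~\ref{lem:plan} and~\ref{lem:test}, each pull costs $O(\Delta_\ell)$, plus $8\delta$ for a screening pull at precision $\delta$. The first part totals $O(m\Delta_\ell t_\ell)$.

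The second part totals $O(|U|\Lambda/w_\ell)=O(\Delta_\ell D_\ell)$ in one screening. A screening occurs only if $D_\ell\leq4^e\leq4T$, so this is $O(\Delta_\ell x_\ell)$. There are $m$ players and $O(\Lambda)$ epochs, which proves the first claim.

The first term of \eqref{eq:level} follows from $\min\{T,D_\ell\}\leq\min\{D_\ell,\sqrt{TD_\ell}\}$. For the second, Lemma~\ref{lem:spacing} gives $\Pr(\gamma_\ell\leq\alpha)\leq6r\alpha/w_\ell$, and we apply Lemma~\ref{lem:truncated}.
\end{proof}

\subsection{Upper Bound for Any Number of Arms}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use only ordinary levels. The strategy is collision-free by Lemma~\ref{lem:safe}. We have $r=O(m)$ and $h_\ell=O(m^2)$, so each of the $O(\Lambda)$ levels contributes $\tO(m\sqrt{KT}+m^3\sqrt T)$ by \eqref{eq:level}.

From epoch $E_f$ on, either everyone has retired or $f=L$. By Lemma~\ref{lem:plan}, the remaining regret is at most $2m\Delta_LT\leq2\sqrt{mKT}$.
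\end{proof}

\subsection{Upper Bound for Many Arms}\label{sec:search}
Let $K\geq m^8$ and include the special level. We first evaluate \eqref{eq:level}. For $\ell\leq\ell^*$ we have $u=O(K)$ and $\Delta_\ell=\Omega(m\eta)$, so its first term is $\tO(K/\eta)$. Later levels occur only in the sparse case. There $u=O(m^2)$, and the first term is $\tO(m^2\sqrt T)$. The second term is $\tO(m^3\sqrt T)$ at ordinary levels and $\tO(m^{9/2}\sqrt T)$ at the special level.

All these quantities are $\tO(\sqrt{mKT})$. If the plan does not end at a dense level with players still active, the proof finishes as before.

It remains to describe the search. From now on $n=n_{\ell^*}\geq1$, and $V$ is the set of arms in $U_{\ell^*}$ that are not seats. By Lemma~\ref{lem:plan},
\begin{equation}\label{eq:fallback}
\text{every arm of $Q$, and hence every active seat, has mean at least }\mu_{\ell^*}-O(m\eta).
\end{equation}

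\begin{lemma}\label{lem:seats}
$\EE[\best_n(U_{\ell^*})-\best_n(V)]=O(m\eta)$.
\end{lemma}
\begin{proof}
Fix a best $n$-subset of $U_{\ell^*}$ before the seats are drawn. Each of its arms becomes a seat with probability at most $n/|Q\setminus A|\leq1/m$, so at most one is lost in expectation. Since $|Q\cap V|\geq M-m\geq n$, the lost arms can be replaced from $Q\cap V$. By \eqref{eq:fallback}, each replacement costs $O(m\eta)$.
\end{proof}

\paragraph{Blocks and targets.} Give arm $i\in V$ a new score $\tau_i=p_i+(\eta/\Lambda)\xi_i$, and let $W$ consist of the top $n$ arms. Using the shared string, send each arm of $V$ to an independent uniform leaf of a complete binary tree of depth $H=\lfloor\log_2n\rfloor$. The \emph{block} of a node is the set of arms below it. Put
\[z_d=\frac n{2^d},\qquad k_0=n,\qquad k_d=\max\left\{0,\left\lfloor z_d-\sqrt{\Lambda z_d}\right\rfloor\right\}\quad(1\leq d\leq H+1).\]
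Then $k_{H+1}=0$, and for $0\leq d\leq H$ we have
\[0\leq k_d-2k_{d+1}\leq\sqrt{2\Lambda z_d}+2\leq4\sqrt{\Lambda z_d}.\]
Place $k_d-2k_{d+1}$ active players at each node of depth $d$, in order of index. A subtree rooted at depth $d$ then holds $k_d$ players. The Chernoff bound justifies the condition
\begin{quote}
(C1) Every block at depth $d$ contains at least $k_d$ arms of $W$.
\end{quote}
Process the nodes from the leaves upward. At each node, its players in turn are assigned the unassigned arm of highest score in its block. The arm assigned to player $j$ is its \emph{target}. Let $v_j$ be the score of this target, and let $B_j$ be the block of $j$'s node.

\begin{lemma}\label{lem:targets}
The set of targets is $W$, and $\EE\sum_j\sqrt{|B_j|}=\tO(\sqrt{mK})$.
\end{lemma}
\begin{proof}
When a node at depth $d$ is processed, $2k_{d+1}$ arms of its block have been assigned. By (C1), enough arms of $W$ remain for its players, and they outrank all other arms. So all $n$ targets lie in $W$. By concavity,
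\[\EE\sum_j\sqrt{|B_j|}\leq\sum_{d=0}^H2^d\cdot4\sqrt{\frac{\Lambda n}{2^d}}\cdot\sqrt{\frac K{2^d}}=4(H+1)\sqrt{\Lambda nK}.\qedhere\]
\end{proof}

For a vector $x\in[-\infty,\infty)^{B_j}$, let $F_j(x)$ be the value assigned to $j$ when the same procedure is run in $j$'s subtree with scores $x$. Thus $F_j(\tau)=v_j$.

\begin{lemma}\label{lem:stable}
Let $C\subseteq B_j$ contain every arm of $B_j$ with $\tau_i\geq v_j$. If $|\hat\tau_i-\tau_i|\leq\delta$ on $C$ and $\hat\tau_i=-\infty$ elsewhere, then $|F_j(\hat\tau)-v_j|\leq\delta$.
\end{lemma}
\begin{proof}
Each node sorts the values it receives, keeps a fixed number of them, and passes on the rest. So $F_j$ is a composition of minima and maxima. In particular, it is monotone and commutes with any nondecreasing map applied to all coordinates.

Let $\tau'$ be obtained from $\tau$ by sending all values below $v_j$ to $-\infty$. Then $F_j(\tau')=v_j$. The claim follows from $\tau'-\delta\leq\hat\tau\leq\tau+\delta$.
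\end{proof}

\paragraph{The search.} In every round, the shared string independently \emph{lends} each arm of $V$ to at most one active player. Each active player receives it with probability $1/m^2$.

Player $j$ starts with $C=B_j$ and runs phases with $\delta=\frac12,\frac14,\ldots$. A phase lasts $2(m^2+|C|)\Lambda/\delta^2$ rounds. In each round the player pulls a uniformly random arm among those of $C$ lent to it, or its seat if there is none. It uses its seat with probability
\begin{equation}\label{eq:idle}
(1-m^{-2})^{|C|}\leq\frac{m^2}{m^2+|C|}.
\end{equation}
By symmetry, each arm of $C$ is pulled with probability at least $1/(m^2+|C|)$. The Chernoff bound therefore justifies the condition
\begin{quote}
(C2) In every completed phase, each arm of $C$ is pulled at least $\Lambda/\delta^2$ times.
\end{quote}
At the end of the phase, the player estimates the scores on $C$, sets the others to $-\infty$, and computes $\hat v=F_j(\hat\tau)$. If exactly one arm satisfies $|\hat\tau_i-\hat v|\leq2\delta$, the player \emph{commits} to it. From then on it pulls that arm whenever the arm is lent to nobody, and its seat otherwise. If it does not commit, it removes from $C$ the arms with $\hat\tau_i<\hat v-2\delta$ and starts the next phase.

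Let $g_j$ be the distance from $v_j$ to the nearest other score in $V$, capped at $1$.

\begin{lemma}\label{lem:search}
A player can commit only to its target. It runs a phase of precision $\delta$ only if $\delta\geq g_j/8$, and during that phase every arm of $C$ has mean at least $v_j-8\delta-\eta$. The search causes no collisions.
\end{lemma}
\begin{proof}
By induction and Lemma~\ref{lem:stable}, we have $|\hat v-v_j|\leq\delta$ in every phase, and no arm with $\tau_i\geq v_j$ is removed. The arms that remain have $\tau_i\geq v_j-4\delta$. This gives the bound on the means in the next phase, and the bound is trivial in the first.

The target always satisfies $|\hat\tau_i-\hat v|\leq2\delta$, so a commitment is correct. Any arm satisfying this inequality has $|\tau_i-v_j|\leq4\delta$. Hence the player commits once $4\delta<g_j$.

By Lemma~\ref{lem:safe}, all players have reached their final seats when the first one starts to search. From then on, a seat is used only by its owner, and a lent arm only by its borrower. An arm of $V$ that is not lent is used only by the player whose target it is.
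\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The strategy is collision-free by Lemmas~\ref{lem:safe} and~\ref{lem:search}. It remains to bound the regret from epoch $E_{\ell^*}$ on in the dense case. By Lemma~\ref{lem:targets}, $\sum_jv_j\geq\best_n(V)$. By Lemmas~\ref{lem:plan} and~\ref{lem:seats}, the regret is therefore at most $O(m\eta T)$ plus the total shortfall of each active player $j$ from $v_j$. By \eqref{eq:fallback}, a round spent on a seat costs $O(m\eta)$. There are four kinds of rounds.

\emph{Rounds before the search.} A player may spend epoch $E_{\ell^*}$ in step 1. This costs $O(m\Delta_{\ell^*}t_{\ell^*})$ in total, which is covered by Lemma~\ref{lem:regret}.

\emph{Pulls from $C$.} Apart from $\eta$ per round, a phase costs player $j$ at most
\[8\delta\min\left\{T,\frac{2(m^2+|B_j|)\Lambda}{\delta^2}\right\}\leq8\sqrt{2(m^2+|B_j|)\Lambda T}.\]
There are $O(\Lambda)$ phases. By Lemma~\ref{lem:targets}, the expected total is $\tO(\sqrt{mKT}+m^2\sqrt T)$.

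\emph{Rounds on a seat during a phase.} By \eqref{eq:idle}, a phase has at most $2m^2\Lambda/\delta^2$ such rounds in expectation. Given the scores and blocks, the phases with $\delta\geq g_j/8$ thus have $O(\min\{T,m^2\Lambda/g_j^2\})$ of them in expectation.

The targets are the arms of ranks $1,\ldots,n$ in some order, so we may sum over ranks instead of players. For each rank, Lemma~\ref{lem:spacing} shows that the capped distance to the nearest other score is at most $\alpha$ with probability $O(m\Lambda\alpha/\eta)$. By Lemma~\ref{lem:truncated}, the expected total cost is
\[\tO\left(m\cdot m\eta\cdot\frac m\eta\cdot\sqrt{m^2T}\right)=\tO(m^4\sqrt T).\]

\emph{Rounds after commitment.} The target has mean at least $v_j-\eta$, and it is lent with probability at most $1/m$. So each round costs $O(\eta)$ in expectation, for a total of $O(m\eta T)$.

Since $K\geq m^8$, each of these contributions is $\tO(\sqrt{mKT})$.

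Finally, suppose that $m\eta\geq1$. The players skip the plan, draw their seats at random from $Q=[M]$, and start the search in round $1$ with $U_{\ell^*}=[K]$ and $A=\varnothing$. Property \eqref{eq:fallback} holds trivially, and the analysis of the search is unchanged.
\end{proof}

\section{Conclusion}
For $K\geq m^8$ and $T\geq CK$, players who neither communicate nor collide have optimal regret $\widetilde\Theta(\sqrt{mKT})$, as a central controller does. In particular, for every fixed number of players the correct exponent of $K$ is $1/2$, compared with $11/2$ in \cite{BBS21}. With a single spare arm, the absence of communication costs a factor polynomial in $K$.

\paragraph{Open Problems.} We have not determined the dependence on $m$ when $K<m^8$. Is the lower bound $\sqrt{\min\{m,K-m\}KT}$ attained there, up to logarithms? The exponent $8$ comes from certifying the set $Q$, and we have no reason to think that it is necessary. It would also be interesting to combine our dependence on $K$ with the single factor $\sqrt{\log T}$ of \cite{BBS21}.

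\begin{thebibliography}{HIKLY24}
\small
\bibitem[AKT84]{AKT84} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 1984.
\bibitem[ABL14]{ABL14} J.-Y.~Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 2014.
\bibitem[BP19]{BP19} E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[BP24]{BP24} E.~Boursier and V.~Perchet. A survey on multi-player bandits. \emph{JMLR}, 2024.
\bibitem[BB20]{BB20} S.~Bubeck and T.~Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. \emph{COLT}, 2020.
\bibitem[BBS21]{BBS21} S.~Bubeck, T.~Budzinski, and M.~Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. \emph{COLT}, 2021.
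\bibitem[CMY23]{CMY23} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. \emph{FOCS}, 2023.
\bibitem[CBPV26]{CBPV26} M.~Chen, A.~Bastan, A.~Pavan, and N.~V.~Vinodchandran. The price of list replicability: Tight bounds for bias estimation. arXiv:2611.04532, 2026.
\bibitem[DPVV23]{DPVV23} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. \emph{NeurIPS}, 2023.
\bibitem[EMM06]{EMM06} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem[HIKLY24]{HIKLY24} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
\bibitem[HCT22]{HCT22} W.~Huang, R.~Combes, and C.~Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. \emph{COLT}, 2022.
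\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[KV05]{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 2005.
\bibitem[LKLS18]{LKLS18} T.~Lattimore, B.~Kveton, S.~Li, and C.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. \emph{NeurIPS}, 2018.
\bibitem[LS22]{LS22} A.~Liu and M.~Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. \emph{COLT}, 2022.
\bibitem[LM22]{LM22} G.~Lugosi and A.~Mehrabian. Multiplayer bandits without observing collision information. \emph{Mathematics of Operations Research}, 2022.
\bibitem[MPX13]{MPX13} G.~L.~Miller, R.~Peng, and S.~C.~Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\end{thebibliography}

\end{document}
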